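# A second-moment analysis of parametric demand learning with limited price changes in a backlog inventory system

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We revisit the joint pricing and inventory problem of Chen and Chao (2019), in which a firm learns a well-separated one-parameter demand model over $T$ periods with at most $m$ price changes. Their main theorem bounds the regret of a maximum likelihood algorithm by a constant times $T^{1/(m+1)}$. We give a short, self-contained proof for the same algorithm. Its only probabilistic ingredients are means and variances. We assume that the customer response is twice continuously differentiable and that the optimal price is stable, in the sense of either a second-order condition or a Lipschitz condition. Stability is automatic for the linear, exponential and logit responses. These two assumptions are not listed in the original statement, but we show that the bound is false if stability is omitted, and that its constant must depend on the instance.

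**KEYWORDS**

Joint pricing and inventory control; limited price changes; maximum likelihood; regret

## 1. Introduction

A firm that can seldom change its price must live with each demand estimate for a long time. If it also carries inventory, a new estimate may call for less stock than it already holds. Chen and Chao (2019) study both difficulties in a backlog system with an unknown arrival distribution and an unknown parameter in the purchase probability. Their algorithm holds the price fixed over stages of growing length and re-estimates demand after each stage. For well-separated responses, their Theorem 1 states that $m$ price changes suffice for regret $O(T^{1/(m+1)})$.

In this article we derive that bound from three observations.

1. At a fixed price, the maximum likelihood estimate of the purchase probability is the observed purchase frequency, clipped to an interval. A variance calculation therefore controls the estimation error.
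2. The loss from optimizing an estimated model is at most a constant times the squared estimation error. This holds for every estimate, including those that select the wrong inventory level.
3. The expected stock in excess of the target shrinks by a fixed factor in each period of a stage.

The algorithm and the rate are unchanged, and no logarithmic factor is lost. The proof allows stages without customers, parameters on the boundary, non-concave profits and arbitrary tie-breaking.

The original statement needs two qualifications. First, its main text imposes no regularity in the price beyond a monotone response and a unique interior optimum. Under those hypotheses alone the bound is false (Example 1). We assume a twice continuously differentiable response and a stable optimal price. Both hold for the three response families of Chen and Chao (Proposition 1). Moreover, stability is necessary for the bound whenever the response is smooth, the parameter is interior, and the marginal profit at the optimum depends on the parameter to first order (Proposition 2). Second, no single constant serves all instances (Example 2). We give the constant explicitly.

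### 1.1. Comparisons with the literature

The relevant work falls into three groups: dynamic pricing, inventory control, and their combination.

In dynamic pricing, Broder and Rusmevichientong (2012) introduce well-separated families, and Broder (2011) considers limited price changes. The former obtain mean squared errors from exponential tail inequalities for likelihood estimators, following Borovkov (1998). They convert these errors into regret using a Lipschitz optimal price and Taylor's theorem. We keep this conversion but need no tail inequality. The idea of estimating a parameter by inverting the average demand at one price appears in Besbes and Zeevi (2009) and Jia et al. (2023). Here the likelihood estimator is itself such an inversion. Jia et al. also assume a twice continuously differentiable response and a Lipschitz optimal price.

In inventory control, Huh and Rusmevichientong (2009) separate the loss of a target level from the loss of exceeding it, and bound the latter by a queueing argument. We use their decomposition, with a one-line contraction in place of the queue. The benefit of a gap between discrete inventory levels is familiar from Besbes and Muharremoglu (2013). Our use of the second-order condition is a standard perturbation argument (Bonnans and Shapiro, 2000, Proposition 4.32), which we write out.

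For the joint problem, the closest works are Chen and Chao (2019), to whom the model, the algorithm and the rates below are due, and Chen et al. (2020), who analyze likelihood estimation from censored and correlated sales. The proofs of Chen and Chao are in an online appendix that was not available to us. Our comparison of methods is therefore with the works named above, and individual steps below may also occur in that appendix. The contribution is a complete proof that needs no concentration inequality, likelihood theory, queueing estimate or decomposition into good and bad events.

### 1.2. Structure of this article

Section 2 sets out the model. Section 3 states the algorithm and the results, with Theorems 1 to 3 numbered as in Chen and Chao (2019). Section 4 gives the two counterexamples, and Section 5 concludes. The proofs are in the Appendix, where Section A.1 contains the entire proof of Theorem 1.

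## 2. Model formulation

In period $t=1,\dots,T$, the firm observes its inventory level $x_t$, with $x_1=0$. It posts a price $p_t\in\mathcal P=[p^l,p^h]$ and orders up to a level $y_t\ge x_t$. Target levels are chosen from a finite set $\mathcal Y\subset[0,\infty)$.

Then $D_t$ potential customers arrive. The $D_t$ are independent, with a common distribution $w$ on a set $\{d^l,\dots,d^u\}$ of nonnegative integers, mean $\mu$ and variance $\sigma^2$. Each customer independently buys with probability $r(p_t,z)$, where $r$ is non-increasing in the price and $z$ lies in a compact interval $\mathcal Z$. The firm observes $D_t$ and the number $s_t$ of purchases. Shortages are backlogged, so $x_{t+1}=y_t-s_t$.

The unknown parameter is $\theta=(z,w)$. It lies in the compact convex set $\Theta$, the product of $\mathcal Z$ and the probability simplex, which we equip with the Euclidean norm. Let $h,b\ge0$ be the unit holding and backlog costs, and let $B(d,q)$ denote a binomial variable. The expected one-period profit is

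$$
G(p,y,\theta)=\sum_{d}w_d\Big\{pdq-h\,\mathbb E[y-B(d,q)]^+-b\,\mathbb E[B(d,q)-y]^+\Big\},\qquad q=r(p,z).
$$

For each real $y$, this is a polynomial in $(p,q,w)$.

Following Chen and Chao, we assume throughout that, at the true $\theta$, the function $G$ has a unique maximizer $(p^*,y^*)$ on $\mathcal P\times\mathcal Y$, with $p^l<p^*<p^h$. This forces $\mu>0$, since otherwise $G$ would not depend on $p$. The clairvoyant uses $(p^*,y^*)$ in every period. The regret is therefore

$$
R(T)=\sum_{t=1}^T\mathbb E\,\Delta(p_t,y_t),\qquad \Delta(p,y)=G(p^*,y^*,\theta)-G(p,y,\theta).
$$

An extra unit of stock costs at most $h$ and saves at most $b$, so

$$
-bu\le\Delta(p,y+u)-\Delta(p,y)\le hu\qquad(u\ge0).\tag{1}
$$

## 3. The learning algorithm and its regret

### 3.1. Well-separated customer response

The first two conditions are those of Chen and Chao, and are required for all $(p,z)\in\mathcal P\times\mathcal Z$.

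**(i)** The Fisher information of one purchase decision, which equals $(\partial_zr)^2/(r(1-r))$, is at least $c_f>0$.

**(ii)** There are constants with $0<\underline r\le r(p,z)\le\bar r<1$.

The third condition says that the optimal price is stable.

**(iii)** At least one of the following holds at the true $\theta$.

- **(a)** $\partial_p^2G(p^*,y^*,\theta)<0$.
- **(b)** There is a constant $\lambda$ such that, for all $\theta'\in\Theta$, every maximizer $p'$ of $G(\cdot,y^*,\theta')$ satisfies $|p'-p^*|\le\lambda\|\theta'-\theta\|$.

Alternative (b) is the counterpart of Assumption 1(c) of Broder and Rusmevichientong (2012). We call $r$ *smooth* if it is twice continuously differentiable on $\mathcal P\times\mathcal Z$.

The horizon is divided into exponentially growing stages of lengths

$$
I_i=\lceil T^{i/(m+1)}\rceil,\qquad i=1,2,\dots,\tag{2}
$$

the last of which is cut off at period $T$. There are at most $m+1$ stages, and hence at most $m$ price changes. The initial decision $(\hat p_1,\hat y_1)\in\mathcal P\times\mathcal Y$ is arbitrary.

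**Algorithm I** (Chen and Chao, 2019). Repeat the following for each stage $i$.

**Step 1: Decisions.** Throughout the stage, use $p_t=\hat p_i$ and $y_t=\max\{x_t,\hat y_i\}$.

**Step 2: Estimation.** If the stage had $N$ arrivals and $S$ purchases in total, choose

$$
\hat z_i\in\arg\max_{z'\in\mathcal Z}\ r(\hat p_i,z')^S\big(1-r(\hat p_i,z')\big)^{N-S}.
$$

Let $\hat w_i$ be the empirical distribution of the $D_t$ in the stage, and put $\hat\theta_i=(\hat z_i,\hat w_i)$.

**Step 3: Optimization.** Let $(\hat p_{i+1},\hat y_{i+1})$ maximize $G(\cdot,\cdot,\hat\theta_i)$ on $\mathcal P\times\mathcal Y$.

Ties may be broken by any measurable rule.

**Theorem 1.** *Suppose that $r$ is smooth and (i)–(iii) hold. There is a constant $c_1$, depending on the instance but not on $m$ or $T$, such that Algorithm I satisfies*

$$
R(T)\le c_1(m+1)\,T^{\frac1{m+1}}\qquad\text{for all }m\ge1,\ T\ge1.
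$$

The reason is that stage $i\ge2$ acts on an estimate with mean squared error $O(1/I_{i-1})$. It therefore loses $O(I_i/I_{i-1})$, plus a constant for inherited stock. The constant $c_1$ is given in (A4).

For completeness, we also prove the matching lower bound.

**Theorem 2.** *There is a family of smooth instances satisfying (i)–(iii), differing only in $z$, with the following property. For all $m,T\ge1$, any policy that changes its price at no more than $m$ predetermined times has, on some member of the family,*

$$
R(T)\ge\frac{(T+1)^{\frac1{m+1}}-1}{2048}.
$$

The proof of Theorem 1 applies to any fixed schedule, so it also covers $O(\log T)$ price changes.

**Theorem 3.** *Suppose that $r$ is smooth and (i)–(iii) hold. Replace (2) by $I_i=\lceil I_0v^i\rceil$, where $I_0>0$ and $v>1$. Then $R(T)\le c_3\log T$ for all $T\ge2$, where $c_3$ depends on the instance, $I_0$ and $v$.*

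### 3.2. Stability of the optimal price

For the usual response families, condition (iii) is no restriction.

**Proposition 1.** *Let $r(p,z)$ be $2/3-zp$, $e^{-zp}$ or $e^{-zp}/(1+e^{-zp})$, with $z>0$ and with (ii) in force. Then (iii)(a) holds in every instance of the model of Section 2.*

For a broad class of smooth instances, the condition is exactly what the bound requires.

**Proposition 2.** *Suppose that $r$ is smooth, (i) and (ii) hold, $z$ is interior to $\mathcal Z$, and $\partial_z\partial_pG(p^*,y^*,\theta)\ne0$. Fix $m\ge1$. Then Algorithm I has regret $O(T^{1/(m+1)})$ if and only if (iii)(a) holds.*

Neither proposition is used in the proof of Theorem 1.

## 4. Two counterexamples

Fix $m\ge1$, let $T$ be large, and put $n=I_m$. The last stage then has at least $T/2$ periods. We use the Berry–Esseen theorem in the following form: the distribution function of a standardized $B(N,q)$ is within $O(N^{-1/2})$ of the standard normal one, uniformly for $q$ in a compact subset of $(0,1)$.

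In both examples $D_t\equiv1$, $1/8\le r\le7/8$ and $0<\partial_zr\le1$. Whatever the price in stage $m$, the purchase frequency therefore exceeds its mean by at least $n^{-1/2}$ with probability at least some constant $\alpha>0$. The estimated purchase probability is the clipped frequency (see the proof of Lemma 1), so

$$
\mathbb P\big(\hat z_m\ge z+n^{-1/2}\big)\ge\alpha\qquad\text{whenever }z+n^{-1/2}\in\mathcal Z.\tag{3}
$$

**Example 1 (stability cannot be omitted).** Let $\mathcal Y=\{1\}$, $h=b=1$, $\mathcal P=[7/8,9/8]$, $\mathcal Z=[-1/200,1/200]$, and

$$
r(p,z)=\frac{1+zp-(p-1)^4}{1+p}.
$$

This response is smooth, takes values in $[1/3,2/3]$, and has $\partial_zr=p/(1+p)\ge7/15$. It decreases in $p$, because

$$
(1+p)^2\partial_pr=z-1-4(p-1)^3(1+p)+(p-1)^4<0.
$$

The profit is $zp-(p-1)^4$, with unique interior maximizer $1+(z/4)^{1/3}$. Thus every hypothesis in the main text of Chen and Chao holds.

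Let the true value be $z=0$. The last stage loses $|\hat z_m/4|^{4/3}$ per period, so (3) gives

$$
R(T)=\Omega(Tn^{-2/3})=\Omega\big(T^{\frac{m+3}{3(m+1)}}\big).
$$

This exponent exceeds $1/(m+1)$.

**Example 2 (the constant depends on the instance).** Let $\mathcal Y=\{0,1\}$, $h=b=1/4$, $\mathcal P=[1/4,3/4]$, $\mathcal Z=[7/8,9/8]$ and $r(p,z)=z-p$. Then

$$
G(p,1,\theta)=(p+\tfrac14)(z-p)-\tfrac14,\qquad G(p,0,\theta)=(p-\tfrac14)(z-p).\tag{4}
$$

The two maxima are attained at the interior prices $z/2\mp1/8$, and the first minus the second equals $(z-1)/4$. Hence Theorem 1 applies to every $z\ne1$.

Take $z=1-n^{-1/2}/2$, so that $y^*=0$. By (3), with probability at least $\alpha$ we have $\hat z_m>1$. The last stage then uses $y=1$ and loses at least $n^{-1/2}/8$ per period. The worst-case regret over this family is therefore $\Omega(T^{(m+2)/(2(m+1))})$, and this exponent again exceeds $1/(m+1)$.

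## 5. Conclusion

For smooth, well-separated responses with a stable optimal price, the regret bound of Chen and Chao follows from a variance calculation, a deterministic perturbation bound and a geometric series. The limit on price changes helps the analysis, since a constant price makes the likelihood estimator explicit. We have not treated multi-parameter responses or censored sales, for which the clipping formula is not available.

## Appendix

### A.1. Proof of Theorem 1

We use the following constants.

- Put $\kappa=\sqrt{c_f\,\underline r(1-\bar r)}$. By (i) and (ii), $|\partial_zr|\ge\kappa$.
- Let $L$ bound $\|\nabla_\theta G\|$, $\|\nabla_\theta\partial_pG\|$ and $|\partial_p^2G|$ on $\mathcal P\times\mathcal Y\times\Theta$. It is finite by smoothness and compactness.
- Let $\bar\Delta$ be the maximum of $\Delta$ on $\mathcal P\times\mathcal Y$, and $g$ its minimum over the points with $y\ne y^*$. By uniqueness, $g>0$. Set $g=\infty$ if $\mathcal Y=\{y^*\}$.
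- Put $K=\max\{d^u,\max\mathcal Y\}$.

**Lemma 1.** *We have $\mathbb E\|\hat\theta_i-\theta\|^2\le A/I_i$, where $A=1+(\mu/2+2\sigma^2)/(\kappa\mu)^2$.*

*Proof.* Condition on the history before stage $i$. Write $n=I_i$, $q=r(\hat p_i,z)$ and $\hat q=r(\hat p_i,\hat z_i)$.

The number $\hat q$ maximizes $u^S(1-u)^{N-S}$ over the interval $r(\hat p_i,\mathcal Z)$, which contains $q$. If $N>0$, this function strictly increases up to $S/N$ and strictly decreases afterwards. So $\hat q$ is the point of the interval nearest to $S/N$, and it lies between $q$ and $S/N$. Hence $N|\hat q-q|\le|S-Nq|$, which is also true when $N=0$.

By the mean value theorem and the bound $|\hat q-q|\le1$,

$$
n\mu\kappa\,|\hat z_i-z|\le n\mu\,|\hat q-q|\le|S-Nq|+|N-n\mu|.
$$

Given $N$, the variable $S$ is binomial with parameters $N$ and $q$. The two terms on the right thus have second moments $n\mu q(1-q)\le n\mu/4$ and $n\sigma^2$. Squaring gives $\mathbb E(\hat z_i-z)^2\le(A-1)/n$. Finally, $\mathbb E\|\hat w_i-w\|^2=\sum_dw_d(1-w_d)/n\le1/n$. ∎

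**Lemma 2.** *There is a constant $C$ such that, for every $\theta'\in\Theta$ and every maximizer $(p',y')$ of $G(\cdot,\cdot,\theta')$ on $\mathcal P\times\mathcal Y$,*

$$
\Delta(p',y')\le C\|\theta'-\theta\|^2.
$$

*Proof.* Put $\varepsilon=\|\theta'-\theta\|$ and $H=G(\cdot,\cdot,\theta')-G(\cdot,\cdot,\theta)$. Both $|H|$ and $|\partial_pH|$ are at most $L\varepsilon$. The optimality of $(p',y')$ gives

$$
\Delta(p',y')\le H(p',y')-H(p^*,y^*).\tag{A1}
$$

If $y'\ne y^*$, then $g\le\Delta(p',y')\le2L\varepsilon$, so $\Delta(p',y')\le\Delta(p',y')^2/g\le4L^2\varepsilon^2/g$.

If $y'=y^*$, Taylor's theorem at the interior maximizer $p^*$ gives $\Delta(p',y^*)\le L(p'-p^*)^2/2$. It remains to show that $|p'-p^*|\le\lambda\varepsilon$ for a constant $\lambda$. Under (b) this is given. Under (a), the ratio $\Delta(p,y^*)/(p-p^*)^2$ extends to a positive continuous function on $\mathcal P$, so it has a minimum $\gamma>0$. Then (A1) yields

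$$
\gamma(p'-p^*)^2\le\Delta(p',y^*)\le L\varepsilon|p'-p^*|,
$$

and we may take $\lambda=L/\gamma$. The lemma follows with $C=\max\{4L^2/g,\ L\lambda^2/2\}$. ∎

**Lemma 3.** *For $t$ in stage $i$, let $e_t=y_t-\hat y_i$. The sum of $\mathbb E\,e_t$ over the stage is at most $K^2/(\mu\underline r)$.*

*Proof.* The inventory level never exceeds $\max\mathcal Y$, so $e_t$ and $s_t$ both lie in $[0,K]$. Within a stage, therefore,

$$
e_{t+1}=(e_t-s_t)^+\le e_t(1-s_t/K).
$$

Given the history before the arrivals of period $t$, the value $e_t$ is known and $s_t$ has mean at least $\mu\underline r$. Thus $\mathbb E\,e_{t+1}\le(1-\mu\underline r/K)\,\mathbb E\,e_t$. Summing the geometric series, whose first term is at most $K$, proves the claim. ∎

*Proof of Theorem 1.* For $t$ in stage $i$, inequality (1) gives

$$
\Delta(p_t,y_t)\le\Delta(\hat p_i,\hat y_i)+he_t.\tag{A2}
$$

By Lemmas 1 and 2, $\mathbb E\,\Delta(\hat p_i,\hat y_i)\le AC/I_{i-1}$ for $i\ge2$. Sum (A2) over all periods and apply Lemma 3. For any fixed stage lengths $I_1,\dots,I_J$, this gives

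$$
R(T)\le\bar\Delta I_1+AC\sum_{i=2}^J\frac{I_i}{I_{i-1}}+J\,\frac{hK^2}{\mu\underline r}.\tag{A3}
$$

Under (2) we have $J\le m+1$, and $I_1$ and every ratio $I_i/I_{i-1}$ are at most $2T^{1/(m+1)}$. The theorem follows with

$$
c_1=2\max\{\bar\Delta,\ AC\}+\frac{hK^2}{\mu\underline r}.\tag{A4}
$$

∎

### A.2. Proof of Theorem 2

We use Le Cam's two-point method (see Tsybakov, 2009, Chapter 2). Take the family of Example 2, but with $\mathcal Y=\{1\}$. By (4), $\Delta(p,1)=(p-z/2+1/8)^2$.

Let the price be constant on each of the blocks $(t_i,t_{i+1}]$, where $0=t_1\le\dots\le t_{m+2}=T$. The $m+1$ ratios $(t_{i+1}+1)/(t_i+1)$ have product $T+1$. So for some $i$,

$$
\frac{t_{i+1}-t_i}{t_i+1}\ge(T+1)^{\frac1{m+1}}-1.
$$

Compare $z=1$ with $z=1+\delta$, where $\delta=1/(8\sqrt{t_i+1})$. The Kullback–Leibler divergence between Bernoulli laws with means $q$ and $q'$ is at most $(q-q')^2/(q'(1-q'))$, which here is at most $64\delta^2/7$. By the chain rule, the two laws of the history through period $t_i$, including any randomization of the policy, have divergence at most $1/7$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the two laws of the price in block $i$ then share mass at least $1/2$.

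The two optimal prices differ by $\delta/2$, so at every price the two losses sum to at least $\delta^2/8$. The two expected losses thus sum to at least $\delta^2/16$ in each period of the block. Under one of the two parameters,

$$
R(T)\ge(t_{i+1}-t_i)\frac{\delta^2}{32}=\frac{t_{i+1}-t_i}{2048\,(t_i+1)}.
$$

∎

### A.3. Proof of Theorem 3

Here $I_1\le\lceil I_0v\rceil$, $I_i/I_{i-1}\le v+1$ for $i\ge2$, and $J=O(\log T)$. Apply (A3). The ratios stay bounded, and the conclusion is the same, if a bounded number of final stages are merged into one. ∎

### A.4. Proof of Proposition 1

Use $q=r(p,z)$ as the decision variable, with inverse $p(q)$. The expected revenue is $\mu qp(q)$. In the three cases, $(qp(q))''$ equals

$$
-\frac2z,\qquad-\frac1{zq},\qquad-\frac1{zq(1-q)^2},
$$

each of which is negative. The cost $\psi(s)=h(y^*-s)^++b(s-y^*)^+$ is convex. For $d\ge2$, with $X=B(d-2,q)$,

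$$
\partial_q^2\,\mathbb E\,\psi(B(d,q))=d(d-1)\,\mathbb E\big[\psi(X+2)-2\psi(X+1)+\psi(X)\big]\ge0,
$$

and for $d\le1$ this derivative is zero. Hence $\partial_q^2G<0$. At the critical point $p^*$, the chain rule gives $\partial_p^2G=(\partial_pr)^2\,\partial_q^2G<0$. ∎

### A.5. Proof of Proposition 2

Sufficiency is Theorem 1. Suppose that (a) fails, and put $f=\Delta(\cdot,y^*)$, so that $f\ge0$ and $f'(p^*)=f''(p^*)=0$. Let $\beta=|\partial_z\partial_pG(p^*,y^*,\theta)|$, $M=(4L+2)/\beta$ and $n=I_m$, and let $T$ be large. Lemmas 1 and 3 and inequality (A1) remain valid, since they do not use (iii).

By Chebyshev's inequality, the arrivals of stage $m$ satisfy $N\ge n\mu/2$ and $\|\hat w_m-w\|\le2n^{-1/2}$ with probability at least $1/2$. Condition on such arrivals and on the price. Since also $N\le nK$, the Berry–Esseen theorem shows that

$$
|S/N-r(\hat p_m,z)|\ge Mn^{-1/2}\max|\partial_zr|
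$$

with probability bounded away from zero. This implies $|\hat z_m-z|\ge Mn^{-1/2}$, because either $r(\hat p_m,\hat z_m)=S/N$ or $\hat z_m$ is an endpoint of $\mathcal Z$. By Lemma 1 we may also require $\|\hat\theta_m-\theta\|\le n^{-1/4}$, and still have an event of probability at least some constant $\alpha>0$.

On this event, (A1) and uniqueness show that $\hat y_{m+1}=y^*$ and that $\hat p=\hat p_{m+1}$ tends to $p^*$ uniformly as $T\to\infty$. In particular, $\partial_pG(\hat p,y^*,\hat\theta_m)=0$. The mean value theorem in $\theta$ now gives

$$
|f'(\hat p)|\ge\frac\beta2|\hat z_m-z|-L\|\hat w_m-w\|\ge n^{-1/2}.
$$

Fix $\eta>0$. For large $T$, the points within $2|\hat p-p^*|$ of $p^*$ lie in $\mathcal P$ and satisfy $|f''|\le\eta$. Then $u=f'(\hat p)/\eta$ has $|u|\le|\hat p-p^*|$, and Taylor's theorem gives

$$
0\le f(\hat p-u)\le f(\hat p)-\frac{f'(\hat p)^2}{2\eta}.
$$

Thus $f(\hat p)\ge1/(2\eta n)$ on the event. The last stage has at least $T/2$ periods, so the left side of (1) and Lemma 3 give $R(T)\ge\alpha T/(4\eta n)-O(1)$. Since $\alpha$ does not depend on $\eta$, we conclude that $R(T)/T^{1/(m+1)}\to\infty$. ∎
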